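# How Much a Guide That Matches the Laplacian Can Help in High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

---

The leading bias of a guided local linear quantile estimator involves the guide only through the Laplacian of its error. We ask how far a guide with the correct Laplacian can reduce the curse of dimensionality. We consider iid data, a uniform design on the unit ball of $\mathbb R^d$, a bounded guide error, and error densities bounded above and below near the quantile, with bounded second moments. The target is the conditional quantile at the center, to accuracy $e^{-\ell}$. When $\log d\ll\ell\ll d$, the minimax sample size is $\exp\{(1+o(1))\sqrt{d\ell\log(d/\ell)}\}$. If the errors are independent of the covariates, the exponent is divided by $\sqrt2$. The corresponding mean regression problem needs only $O(e^{2\ell})$ observations. The lower bound uses layers of random harmonic polynomials, each of which hides those of lower degree. It is attained by an estimator in which each local fit guides the next. In fixed dimension this estimator is root-$n$ consistent. The guided local linear estimator with a uniform kernel and a nonrandom bandwidth attains neither rate at quantile levels other than the median.

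KEY WORDS: Curse of dimensionality; Deconvolution; Harmonic function; Minimax lower bound; Parametric guide.

---

## 1. INTRODUCTION

A guided smoother starts from a rough model of the target function and corrects it locally. Hjort and Glad (1995) developed this idea for densities and Glad (1998) for mean regression. El Ghouch and Genton (2009) carried it over to local polynomial quantile regression. The accuracy of such a smoother depends on the roughness of the difference between the target and the guide, and that difference can be much simpler than the target.

### 1.1 Guides and the Trace of the Hessian

Let $Q$ be the conditional quantile function, $q$ the guide, and $g=Q-q$. El Ghouch and Genton make two observations about the guided local linear quantile (GLLQ) estimator. With one covariate, its optimized mean squared error (MSE) approaches order $n^{-1}$ as $g''$ approaches order $n^{-1/2}$. With $d$ covariates, its leading bias is proportional to $\Delta g$, the trace of the Hessian of $g$. In their Remark 2 they suggest that guidance may therefore be especially useful in high dimension.

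The suggestion is attractive, because the guide has to match one function rather than $d(d+1)/2$ second derivatives. For the conditional mean it holds in a strong form. If the design is uniform on a ball and $\Delta g=0$, then $g(0)=\mathbb Eg(X)$. The average of the residuals $Y_i-q(X_i)$ then estimates $g(0)$ with an MSE of order $n^{-1}$, uniformly in $d$. Quantiles do not commute with averaging, so this argument is not available for them.

### 1.2 Limits of the Improvement

We determine the best possible result for quantiles in this setting. Write the required accuracy as $\varepsilon=e^{-\ell}$, and suppose that $\log d\ll\ell\ll d$. Under the assumptions of Section 3, with $\Delta g=0$, the sample sizes compare as follows. The last three entries hold up to a factor $1+o(1)$.

| Problem and method | Logarithm of the sample size |
|---|---|
| Mean, by the residual average | at most $2\ell+O(1)$ |
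| Quantile, errors independent of $X$, best estimator | $\sqrt{d\ell\log(d/\ell)/2}$ |
| Quantile, general errors, best estimator | $\sqrt{d\ell\log(d/\ell)}$ |
| Nonmedian quantile, GLLQ with uniform kernel and nonrandom bandwidth | at least $d\ell/4$ |

Thus a guide with the correct Laplacian makes the problem subexponential in $d$, but no estimator makes it polynomial in $d$ and $1/\varepsilon$.

Classical rate theory treats smoothness classes in fixed dimension; see Stone (1980) and, for quantiles, Chaudhuri (1991) and Guerre and Sabbah (2012). Belloni, Chernozhukov, Chetverikov, and Fernández-Val (2019) allow either a smooth function of a fixed number of covariates or a linear function of many. Li and Zhang (2026) and Zhou (2026) obtain minimax rates for mean regression assisted by a given predictor, under smoothness or distance conditions on its error. Doumèche, Bach, Biau, and Boyer (2024) study how a differential equation can accelerate least squares estimation. We know of no earlier minimax result for conditional quantiles under a constraint on the Laplacian.

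Our lower bound builds on three known ideas. High-degree spherical harmonics act like independent noise at the sample points (Ghorbani, Mei, Misiakiewicz, and Montanari 2021). A rough regression function can conceal a feature of the error distribution (Wang, Brown, Cai, and Levine 2008). Normal measurement error erases oscillations of a density, and hence information about its quantiles (Fan 1991; Hall and Lahiri 2008). The new element is a layered construction that uses these effects at every distance from the target and gives the exact constant. Our estimator repeats the two-step idea of El Ghouch and Genton (2009) and Su and Ullah (2008). Its analysis resembles Campanato's iteration in elliptic regularity theory.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the bandwidths and degrees. The proofs are in the Appendix.

## 2. THE ITERATED GUIDED ESTIMATOR

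We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$. Fix $\tau\in(0,1)$. Let $Q(x)$ be the conditional $\tau$-quantile, and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. The guide $q$ is a given measurable function. Put $g=Q-q$ and $\tilde Y_i=Y_i-q(X_i)$.

Let $B_r$ be the ball of radius $r$ about the origin, and let $\|\cdot\|_r$ be the $L^2$ norm for the uniform probability on $B_r$. Write $\Pi_r$ for the orthogonal projection onto the harmonic functions in $L^2(B_r)$. Let $\mathcal V_k$ be the space of harmonic polynomials of degree less than $k$, and let $D_k$ be its dimension. Finally, put $[t]=\max\{-1,\min(t,1)\}$.

Suppose that a harmonic correction $u$ to the guide is available. Given a subsample of size $m$, a bandwidth $r$, a degree bound $k$, and $\lambda>0$, let $\hat v$ be a measurable minimizer over $\mathcal V_k$ of

$$
\frac1{mr^d}\sum_{i=1}^m I(X_i\in B_r)\,\rho_\tau\big(\tilde Y_i-[u(X_i)+v(X_i)]\big)+\lambda\|v\|_r^2. \tag{1}
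$$

The updated correction is $u^+=\Pi_r[u+\hat v]$.

Now choose bandwidths $r_1<\dots<r_{J+1}\le1$, integers $k_1,\dots,k_J\ge1$, and disjoint subsamples of sizes $n_1,\dots,n_J$. Start with $u_{J+1}=0$. For $j=J,\dots,1$, obtain $u_j$ by updating $u_{j+1}$ on the $j$th subsample, with

$$
r=r_j,\qquad k=k_j,\qquad \lambda=\lambda_j:=(r_j/r_{j+1})^{2k_j}.
$$

The iterated guided estimator is $\hat Q(0)=q(0)+u_1(0)$.

*Remark 1.* Truncation keeps the fit in the range where the error density is bounded below. The projection then restores harmonicity. Truncation also makes (1) nonconvex, and we make no claim about computational cost.

## 3. ASYMPTOTIC THEORY

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $z=\Phi^{-1}(\tau)$, $\varphi_\tau(t)=\varphi(t+z)$, and $\Phi_\tau(t)=\Phi(t+z)$. Fix a constant $\kappa\ge2/\varphi(|z|+3)$.

*Assumptions (A).*

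(A1) $X$ is uniform on $B_1$.

(A2) $g$ is twice continuously differentiable on the closed unit ball, with $|g|\le1$ and $|\Delta g|\le2dL$.

(A3) Given $X=x$, the error $e=Y-Q(X)$ has a density with values in $[\kappa^{-1},\kappa]$ on $[-2,2]$, and $\mathbb E(e^2\mid X=x)\le\kappa$.

The scaling in (A2) gives $|x|^2$ the value $L=1$. Let $\mathcal P_d(L)$ be the set of laws satisfying Assumptions (A). Let $\mathcal P_d^{\rm ind}(L)$ be the subset in which $e$ is independent of $X$. For a class $\mathcal P$, define $n^*(\varepsilon,\mathcal P)$ as the smallest $n$ for which some estimator $\tilde Q$ satisfies

$$
\inf_{P\in\mathcal P}P\{|\tilde Q-Q(0)|\le\varepsilon\}\ge3/4.
$$

The accuracy $\varepsilon$ may depend on $d$. Throughout,

$$
\ell=\log(1/\varepsilon),\qquad \Lambda=\log(d/\ell),\qquad T=\sqrt{d\ell\Lambda}.
$$

*Theorem 1.* There is a constant $c_0=c_0(\tau,\kappa)>0$ with the following property. Let $d\to\infty$, with $\log d\le\ell=o(d)$ and $0\le L\le c_0\varepsilon$.

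(a) We have

$$
\log n^*(\varepsilon,\mathcal P_d(L))\le(1+o(1))\,T,\qquad
\log n^*(\varepsilon,\mathcal P^{\rm ind}_d(L))\le(1+o(1))\,T/\sqrt2.
$$

The first bound is attained by the iterated guided estimator.

(b) If also $\ell/\log d\to\infty$, then

$$
\log n^*(\varepsilon,\mathcal P_d(L))\sim T,\qquad
\log n^*(\varepsilon,\mathcal P^{\rm ind}_d(L))\sim T/\sqrt2.
$$

Since $\ell=o(T)$, the sample sizes in (b) exceed every power of $d/\varepsilon$. The next result shows that no fixed amount of smoothness of the error density changes the order $T$ of the exponent.

*Theorem 2.* Fix an integer $\beta\ge0$ and $\delta>0$. Let $\mathcal P_d^{\beta,\delta}$ consist of the laws in $\mathcal P_d^{\rm ind}(0)$ whose error density $f$ satisfies $\max_{0\le i\le\beta}\sup|f^{(i)}-\varphi_\tau^{(i)}|\le\delta$. If $d\to\infty$, $\ell=o(d)$, and $\liminf \ell/\log d>2\beta+3$, then

$$
\log n^*(\varepsilon,\mathcal P_d^{\beta,\delta})\ge(1-o(1))\sqrt{d\ell_\beta\Lambda/2},
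\qquad \ell_\beta=\frac{\ell-(2\beta+3)\log d}{\beta+1}.
$$

Theorem 1(a) and Theorem 2 with $\beta=0$ give the order of the exponent for polynomial accuracy.

*Corollary 1.* Let $\varepsilon=d^{-\gamma}$ with $\gamma>3$ fixed. For $\mathcal P=\mathcal P_d(0)$ and for $\mathcal P=\mathcal P_d^{\rm ind}(0)$, as $d\to\infty$,

$$
\sqrt{(\gamma-3)/2}-o(1)\le\frac{\log n^*(\varepsilon,\mathcal P)}{\sqrt d\,\log d}\le\sqrt\gamma+o(1).
$$

In fixed dimension, balancing the trace bias against the variance suggests an MSE of order $L^{2d/(d+4)}n^{-4/(d+4)}$, down to a floor of $n^{-1}$. This is the minimax rate, with no logarithmic loss and no smoothness condition on the error density.

*Theorem 3.* Fix $d\ge2$. Uniformly in $0\le L\le1$, as $n\to\infty$,

$$
\inf_{\tilde Q}\sup_{P\in\mathcal P_d(L)}\mathbb E\{\tilde Q-Q(0)\}^2\asymp n^{-1}+L^{2d/(d+4)}n^{-4/(d+4)}.
$$

The iterated guided estimator, tuned with knowledge of $L$, attains this rate.

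The GLLQ estimator does not attain it. With a uniform product kernel and bandwidth $h$, that estimator equals $q(0)+\hat b$. Here $\hat b$ is the intercept in the linear $\tau$-quantile regression of $\tilde Y_i$ on $X_i$ over the points with $X_i\in[-h,h]^d$. We resolve ties by any rule that is equivariant under a common shift of the responses. A window with at most $d$ points counts as a failure.

*Theorem 4.* Let $\tau\ne1/2$. Assume (A1), let $g(x)=x_1x_2$, and let $e$ be independent of $X$ with density $\varphi_\tau$. This law belongs to $\mathcal P_d^{\rm ind}(0)$. There is $c=c(\tau)>0$ such that, for all $d\ge2$, all $\varepsilon\le cd^{-7}$, and all nonrandom $h>0$,

$$
P(|\hat b|\le\varepsilon)\ge3/4\quad\Longrightarrow\quad n\ge c\,\varepsilon^{-2}\Big(\frac{c}{d^7\varepsilon}\Big)^{d/4}.
$$

For fixed $d$, the error of GLLQ in this example is therefore at least of order $n^{-4/(d+8)}$. In the range of Theorem 1(b), it needs $\log n\ge(1/4-o(1))d\ell$.

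*Remark 2.* The condition $L\le c_0\varepsilon$ in Theorem 1 is necessary up to the constant. If $9\varepsilon\le L\le1$, then $n^*(\varepsilon,\mathcal P_d^{\rm ind}(L))\ge\frac12\{L/(9\varepsilon)\}^{d/2}$; see Appendix A.3. This is exponential in $d$ already for $L=10\varepsilon$.

*Remark 3.* The lower bounds allow the statistician to know the guide and the design. They therefore also apply when the guide has to be estimated, and to classes of mixing processes that contain these iid models. The upper bounds apply conditionally to a guide fitted on independent data, provided that it satisfies (A2). Our results concern the design (A1). We do not determine the sample size for an accuracy that stays fixed as $d\to\infty$.

## 4. BANDWIDTH AND DEGREE SELECTION

The following calculation motivates the tuning. The ball $B_r$ contains about $e^t$ observations, where $t=\log(nr^d)$. This is enough to fit harmonic polynomials of degree up to about $k(t)=2t/\Lambda$. Decreasing $t$ by one shrinks the components of higher degree by at least the factor $e^{-k(t)/d}$. Refitting repeatedly as the window shrinks should therefore leave an error of about

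$$
\exp\Big\{-\int_0^{\log n}\frac{2t}{d\Lambda}\,dt\Big\}=\exp\Big\{-\frac{(\log n)^2}{d\Lambda}\Big\}.
$$

This equals $\varepsilon$ when $\log n=T$.

For high dimension, take $S>0$ and an integer $J\ge1$, and set

$$
r_j=\exp\Big\{-\frac{S(J+1-j)}{Jd}\Big\},\qquad k_j=\Big\lceil\frac{2jS}{J\Lambda}\Big\rceil,\qquad j=0,\dots,J+1. \tag{2}
$$

The estimator uses $S=T$ and $n_j=\lfloor n/J\rfloor$. The lower bound uses the same schedule with a slightly smaller $S$.

For fixed dimension, take $J=\lceil\log_2n\rceil$ and $h=\min\{1,(nL^2)^{-1/(d+4)}\}$, with $h=1$ if $L=0$. Set

$$
r_j=\frac{hj}{j+1},\qquad k_j=K(j+1)^2,\qquad n_j=\Big\lfloor\frac{n}{j(j+1)}\Big\rfloor, \tag{3}
$$

where $K$ is a sufficiently large integer depending on $\tau$ and $\kappa$.

## APPENDIX

Unless indicated otherwise, $c$ and $C$ denote positive constants that depend only on $\tau$ and $\kappa$. Total variation distance is written TV.

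### A.1 Proof of Theorem 1

We use two standard facts (Axler, Bourdon, and Ramey 2001). First, a harmonic $w\in L^2(B_R)$ is an orthogonal sum $\sum_iw_i$ of homogeneous harmonic polynomials of degrees $i=0,1,\dots$. Write $w_{\ge k}=\sum_{i\ge k}w_i$. For $r\le R$ we have $\|w_i\|_r=(r/R)^i\|w_i\|_R$, and so

$$
|w(0)|\le\|w\|_r\le\|w\|_R,\qquad \|w_{\ge k}\|_r\le(r/R)^k\|w\|_R. \tag{A.1}
$$

Second, for $h\le1$, let $\bar g$ be the harmonic function on $B_h$ that agrees with $g$ on the boundary. The maximum principle and (A2) give

$$
|\bar g|\le1,\qquad |g(x)-\bar g(x)|\le L(h^2-|x|^2)\le Lh^2. \tag{A.2}
$$

*Lemma 1.* Suppose that Assumptions (A) hold.

(a) Let $r\le h\le1$, let $u\in L^2(B_r)$ be harmonic and nonrandom, and put $w=\bar g-u$. The update (1) satisfies

$$
\mathbb E\|u^+-\bar g\|_r^2\le C\Big\{\|w_{\ge k}\|_r^2+\lambda\|w\|_r^2+\frac{D_k}{\lambda mr^d}+L^2h^4\Big\}.
$$

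(b) There is a constant $C_1$ such that, if $r_{J+1}\le h\le1$ and $C_1\lambda_j\le1/2$ for all $j$, then

$$
\mathbb E\{\hat Q(0)-Q(0)\}^2\le2\prod_{j=1}^J(C_1\lambda_j)+C\sum_{j=1}^J\frac{2^{-j}D_{k_j}}{\lambda_jn_jr_j^d}+CL^2h^4.
$$

*Proof.* Define

$$
\mathcal E_m(v)=\frac1{mr^d}\sum_{i=1}^mI(X_i\in B_r)\big\{\rho_\tau(\tilde Y_i-[u+v](X_i))-\rho_\tau(\tilde Y_i-g(X_i))\big\},
$$

and let $\mathcal E(v)$ be its expectation. If $F_x$ is the conditional distribution function of $e$, then

$$
\mathbb E\{\rho_\tau(e-t)-\rho_\tau(e)\mid X=x\}=\int_0^t\{F_x(s)-\tau\}\,ds.
$$

Because $|[u+v]-g|\le2$, assumption (A3) yields

$$
\frac1{2\kappa}\|[u+v]-g\|_r^2\le\mathcal E(v)\le\frac\kappa2\|u+v-g\|_r^2. \tag{A.3}
$$

Put $v_0=w-w_{\ge k}\in\mathcal V_k$. By the definition of $\hat v$,

$$
\mathcal E(\hat v)\le\mathcal E_m(v_0)+\lambda\|v_0\|_r^2+\sup_{v\in\mathcal V_k}\{\mathcal E(v)-\mathcal E_m(v)-\lambda\|v\|_r^2\}. \tag{A.4}
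$$

Let $\sigma_i$ be independent random signs. The contraction inequality of Meir and Zhang (2003) states that, for 1-Lipschitz functions $\phi_i$ and any real penalty $p$,

$$
\mathbb E\sup_v\Big\{\sum_i\sigma_i\phi_i(v(x_i))-p(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\sigma_iv(x_i)-p(v)\Big\}.
$$

The check loss and the truncation are both 1-Lipschitz. After symmetrization, the expected supremum in (A.4) is thus at most

$$
\mathbb E\sup_{v\in\mathcal V_k}\Big\{\frac2{mr^d}\sum_{i=1}^m\sigma_iI(X_i\in B_r)v(X_i)-\lambda\|v\|_r^2\Big\}=\frac{D_k}{\lambda mr^d}.
$$

The equality follows by completing the square in an orthonormal basis of $\mathcal V_k$.

Also $\|v_0\|_r\le\|w\|_r$ and $\|u+v_0-g\|_r\le\|w_{\ge k}\|_r+Lh^2$. Since $\Pi_r\bar g=\bar g$, we have $\|u^+-\bar g\|_r\le\|[u+\hat v]-g\|_r+Lh^2$. Taking expectations in (A.4) and using (A.3) proves (a).

For (b), put $\alpha_j=\mathbb E\|u_j-\bar g\|_{r_j}^2$, so that $\alpha_{J+1}\le1$. Apply (a) conditionally on $u_{j+1}$. By (A.1),

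$$
\alpha_j\le C_1\lambda_j\alpha_{j+1}+C\Big\{\frac{D_{k_j}}{\lambda_jn_jr_j^d}+L^2h^4\Big\}.
$$

Iterate this inequality and use $|u_1(0)-g(0)|\le\|u_1-\bar g\|_{r_1}+Lh^2$. ∎

Let $N_k$ be the dimension of the space of homogeneous harmonic polynomials of degree $k$. Choose a basis $\psi_1,\dots,\psi_{N_k}$ that is orthonormal for the uniform probability on the unit sphere. A *random harmonic of degree $k$* is

$$
G=N_k^{-1/2}\sum_aZ_a\psi_a,
$$

where the $Z_a$ are independent standard normal variables. For unit vectors $\omega$ and $\omega'$, the addition formula and Laplace's integral (Atkinson and Han 2012, chap. 2) give

$$
\mathbb EG(\omega)G(\omega')=P_k(\omega^T\omega'),\qquad P_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^k. \tag{A.5}
$$

Here $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

*Lemma 2.* Let $d\to\infty$ with $\log d\le\ell=o(d)$. Let $S\asymp T$ and $k=\lceil2S/\Lambda\rceil$.

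(a) $\ell=o(S)$, $S=o(d)$, $\sqrt d=O(k)$, and $k=o(d)$. Moreover, $\log D_k\le(1+o(1))S$ and $\log N_k\ge(1-o(1))S$.

(b) With probability tending to one, $|G(x)|\le d|x|^k$ for all $x$.

(c) Fix $\eta>0$. Let $\omega_1,\dots,\omega_N$ be independent uniform unit vectors, and let $\Gamma_{ij}=P_k(\omega_i^T\omega_j)$. Then $P(\Gamma\succeq I/2)\to1$, uniformly in $N\le e^{(1-\eta)S}$.

*Proof.* We have $\Lambda\to\infty$, $\Lambda\le\ell$, and $k\asymp\sqrt{d\ell/\Lambda}$. Together with $T/d=\sqrt{(\ell/d)\log(d/\ell)}$, this gives the first assertions of (a). It also gives $\log(d/k)\sim\Lambda/2$. Products of distinct coordinates are harmonic, so

$$
N_k\ge\binom dk\ge(d/k)^k,\qquad D_k\le\binom{d+k}k\le\{e(d+k)/k\}^k.
$$

This proves (a).

On a great circle, $G$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, the maximum of $|G|$ on the sphere is at most twice its maximum on a geodesic $1/(2k)$-net. There is such a net with at most $(Ck)^d$ points. The probability that (b) fails is therefore at most $2(Ck)^de^{-d^2/8}\to0$.

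For (c) we use theorem 5.62 of Vershynin (2012). It states that if $V_1,\dots,V_N$ are independent isotropic vectors of length $\sqrt M$ in $\mathbb R^M$, with $N\le M$, and $\Gamma_{ij}=V_i^TV_j/M$, then

$$
\mathbb E\|\Gamma-I\|_{\rm op}\le C\Big(\log N\cdot\mathbb E\max_i\sum_{j\ne i}\Gamma_{ij}^2\Big)^{1/2}. \tag{A.6}
$$

This applies with $M=N_k$ and $V_i=(\psi_a(\omega_i))_a$.

A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $1/2$ in absolute value with probability at most $2e^{-m/8}$. For $|t|\le1/2$ and large $d$, formula (A.5) therefore gives

$$
P_k(t)^2\le\big(2^{-k/2}+2e^{-(d-1)/8}\big)^2\le\mu:=4\cdot2^{-k}.
$$

Let $R_i=\sum_{j\ne i}\Gamma_{ij}^2I(|\omega_i^T\omega_j|\le1/2)$. Given $\omega_i$, its terms are independent, lie in $[0,\mu]$, and have means at most $1/N_k$. Hence $\mathbb Ee^{R_i/\mu}\le\exp\{2N/(\mu N_k)\}$. Jensen's inequality bounds $\mathbb E\max_iR_i$, and adding the omitted pairs gives

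$$
\mathbb E\max_i\sum_{j\ne i}\Gamma_{ij}^2\le\frac{2N}{N_k}+\mu\log N+2N^2e^{-d/8}.
$$

By (a), the right side is smaller than every negative power of $d$. Since $\log N\le d$, the bound (A.6) tends to zero. ∎

The next lemma constructs error laws whose quantile is hidden by a small amount of normal noise. For $0<b\le1$, put

$$
F_{m,b}(y)=\Phi_\tau(y)-\{\Phi_\tau(m)-\tau\}\frac{\varphi_\tau(y)^2}{\varphi_\tau(m)^2}\cos\Big(\frac{y-m}b\Big),\qquad f_{m,b}=F_{m,b}'.
$$

*Lemma 3.* There is $c_1\in(0,1)$ for which the following statements hold.

(a) If $|m|\le c_1b$, then $f_{m,b}$ is a density with $\tau$-quantile $m$, and $|f_{m,b}-\varphi_\tau|\le\varphi_\tau/2$. For every $i\ge0$,

$$
\sup|f_{m,b}^{(i)}-\varphi_\tau^{(i)}|\le C(i,\tau)\,|m|\,b^{-i-1}.
$$

(b) Let $W$ be a centered normal vector in $\mathbb R^N$ with covariance at least $\frac12\operatorname{diag}(a_1^2,\dots,a_N^2)$, where $0<a_i\le1$. Let $\xi$ and $\xi'$ have independent coordinates and be independent of $W$. Suppose that, for each $i$, one of the following holds:

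- $\xi_i$ and $\xi'_i$ have the same law;
- $\xi_i\sim f_{m_i,b_i}$ and $\xi_i'\sim\varphi_\tau$, with $b_i\le a_i/d$ and $|m_i|\le c_1b_i$.

Then ${\rm TV}(W+\xi,W+\xi')\le CNe^{-d^2/16}$.

*Proof.* The function $F_{m,b}$ has limits 0 and 1, and $F_{m,b}(m)=\tau$. Both $\varphi_\tau^2$ and $|(\varphi_\tau^2)'|$ are at most $C\varphi_\tau$. For $|m|\le1$, it follows that $|f_{m,b}-\varphi_\tau|\le C(|m|/b)\varphi_\tau$. Choosing $c_1$ small and differentiating further gives (a).

Let $\gamma_s$ be the $\mathcal N(0,s^2)$ density, with $s\le1$. The function $\varphi_\tau^2$ is a constant multiple of the density of a normal variable $H$ with variance $1/2$. Let $H'\sim\gamma_{s/\sqrt2}$ be independent of $H$. Given $H+H'$, the variable $H$ is normal with variance $s^2/\{2(1+s^2)\}\ge s^2/4$. Consequently,

$$
|\mathbb E(e^{iH/b}\mid H+H')|\le e^{-s^2/(8b^2)},
$$

and so $\int|\gamma_{s/\sqrt2}*(F_{m,b}-\Phi_\tau)|\le C|m|e^{-s^2/(8b^2)}$. Now convolve with $\gamma'_{s/\sqrt2}$, whose $L^1$ norm is at most $C/s$. This gives

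$$
\int|\gamma_s*(f_{m,b}-\varphi_\tau)|\le C\frac{|m|}s\,e^{-s^2/(8b^2)}. \tag{A.7}
$$

The covariance assumption lets us write $W_i=W_i'+a_iZ_i/\sqrt2$, where the $Z_i$ are independent standard normal variables that are independent of $W'$. Given $W'$, both laws in (b) are product measures. Apply (A.7) with $s=a_i/\sqrt2$ to each coordinate in which they differ, and sum. ∎

*Upper bound for general errors.* Fix $J$. Use (2) with $S=T$ and $h=1$, and take $n=\lceil e^{(1+2/J)T}\rceil$. Then

$$
\log(1/\lambda_j)=\frac{2k_jT}{Jd}\sim\frac{4j\ell}{J^2}.
$$

Thus each $\lambda_j$ tends to zero, and $\prod_j(C_1\lambda_j)=\varepsilon^{2+2/J+o(1)}$. By Lemma 2(a), applied with $jT/J$ in place of $S$,

$$
\frac{D_{k_j}}{\lambda_jn_jr_j^d}\le\exp\Big\{\frac{jT}J-\frac{(j+1)T}J+o(T)\Big\}=o(\varepsilon^2).
$$

Lemma 1(b) bounds the MSE by $o(\varepsilon^2)+CL^2$, with $C$ independent of $J$. For small $c_0$, this is eventually at most $\varepsilon^2/4$. Markov's inequality then gives $n^*\le n$. Since $J$ is arbitrary, the first bound in (a) follows.

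*Upper bound for independent errors.* Fix $\eta>0$, and put

$$
S=T/\sqrt2,\qquad k=\lceil2S/\Lambda\rceil,\qquad r^d=e^{-(1+\eta)S},\qquad h=1.
$$

Take two subsamples, each of size $m=\lceil e^{(1+2\eta)S}\rceil$. Let $\{\chi_a\}$ be an orthonormal basis, for $\|\cdot\|_1$, of the elements of $\mathcal V_k$ that vanish at 0. Let $\Pi$ be the orthogonal projection onto their span. From the first subsample, form

$$
u=\sum_a\Big\{\frac1m\sum_{i=1}^m\tilde Y_i\chi_a(X_i)\Big\}\chi_a.
$$

Each $\chi_a(X)$ has mean zero, and $e$ is independent of $X$. Hence $\mathbb Eu=\Pi g$. The second moment bound in (A3) and (A.2) give $\mathbb E\|u-\Pi\bar g\|_1^2\le CD_k/m+L^2$. For $w=\bar g-u$, it follows from (A.1) that

$$
\mathbb E\|w_{\ge1}\|_r^2\le CD_k/m+L^2+r^{2k}=L^2+o(\varepsilon^2),
$$

because $r^{2k}\le\varepsilon^{2+2\eta}$. Also $\|w\|_r^2\le1+\|w_{\ge1}\|_r^2$.

Update $u$ once on the second subsample, with bandwidth $r$, degree bound 1, and $\lambda=\varepsilon^3$. We have $1/(\lambda mr^d)\le\varepsilon^{-3}e^{-\eta S}=o(\varepsilon^2)$. By Lemma 1(a), the estimator $q(0)+u^+(0)$ has MSE at most $CL^2+o(\varepsilon^2)$. Since $\eta$ is arbitrary, this completes the proof of (a).

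*Lower bound for general errors.* It suffices to consider $L=0$. Fix $J$, use (2) with $S=TJ/(J+2)$, and let $n\le e^S$.

*Step 1: the quantile function.* Let $G_1,\dots,G_{J+1}$ be independent random harmonics of degrees $k_1,\dots,k_{J+1}$. Note that $k_0=0$. Define

$$
A_0=3\varepsilon,\qquad A_j=d^3A_{j-1}\,r_{j-1}^{-(k_j-k_{j-1})},\qquad a_j(x)=A_j|x|^{k_j}.
$$

These amplitudes satisfy

$$
a_j(x)\ge d^3a_{j-1}(x)\qquad\text{whenever }|x|\ge r_{j-1}. \tag{A.8}
$$

Summation by parts and the assumption $\log d=o(\ell)$ give

$$
\log A_{J+1}=-\ell+O(\log d)+\frac S{Jd}\sum_{j=1}^{J+1}k_j=-\frac\ell{J+2}+o(\ell).
$$

The $A_j$ increase with $j$, so all of them are smaller than every negative power of $d$. For $\theta\in\{0,3\varepsilon\}$, put

$$
g=\theta+\sum_{j=1}^{J+1}A_jG_j.
$$

This function is harmonic, and $g(0)=\theta$. Let $\mathcal G$ be the event that $|G_j(x)|\le d|x|^{k_j}$ for all $j$ and $x$. By Lemma 2(b), $P(\mathcal G)\to1$. On $\mathcal G$ we have $|g|\le1$ on $B_1$ for large $d$.

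*Step 2: the responses.* For $1\le j\le J+1$, call $\{r_{j-1}<|x|\le r_j\}$ the $j$th shell. On this shell split $g=m+V$, where

$$
m(x)=\theta+\sum_{1\le i<j}A_iG_i(x),\qquad V(x)=\sum_{i\ge j}A_iG_i(x),
$$

and put $b(x)=a_j(x)/d$. Let $m^\circ(x)=m(x)$ if $|m(x)|\le c_1b(x)$, and let $m^\circ(x)=0$ otherwise. Given the harmonics and $X=x$, generate

$$
Y=q(x)+V(x)+\xi,\qquad \xi\sim f_{m^\circ(x),b(x)}. \tag{A.9}
$$

On $B_{r_0}$, generate $Y=q(x)+g(x)+\xi$ with $\xi\sim\varphi_\tau$.

On $\mathcal G$, inequality (A.8) shows that, throughout the $j$th shell,

$$
|m(x)|\le d\sum_{i=0}^{j-1}a_i(x)\le2d^{-2}a_j(x)=2b(x)/d.
$$

Thus $m^\circ=m$ for large $d$, and Lemma 3(a) shows that the conditional quantile of $Y$ is $q+g$. On each shell the error density is $f_{m,b}(\cdot+m)$. It lies between $\frac12\varphi_\tau(\cdot+m)$ and $\frac32\varphi_\tau(\cdot+m)$, with $|m|\le1$, so (A3) holds by the choice of $\kappa$. Hence, on $\mathcal G$, the law of $(X,Y)$ belongs to $\mathcal P_d(0)$.

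*Step 3: the design.* The expected number of points in $B_{r_j}$ is at most $e^{S(j-1)/J}$. With probability tending to one, $B_{r_0}$ is therefore empty, and each $B_{r_j}$ with $j\ge1$ contains at most $e^{S(j-1/2)/J}$ points. The directions of the points are independent of their lengths. Apply Lemma 2(c) with $jS/J$ in place of $S$. With probability tending to one, for every $j\ge1$,

$$
\operatorname{Cov}\big\{(A_jG_j(X_i))_{X_i\in B_{r_j}}\,\big|\,X_1,\dots,X_n\big\}\succeq\tfrac12\operatorname{diag}\{a_j(X_i)^2\}. \tag{A.10}
$$

Fix a design for which $B_{r_0}$ is empty and (A.10) holds.

*Step 4: removing the layers.* For $0\le j\le J+1$, define a law $\mathbb M_j$ of the responses as follows. Use (A.9) on shells $1,\dots,j$. On the remaining shells, use (A.9) with the density of $\xi$ replaced by $\varphi_\tau$. Then integrate out the harmonics, without conditioning on $\mathcal G$. The actual mixture is $\mathbb M_{J+1}$. The law $\mathbb M_0$ does not depend on $\theta$, because $V$ does not.

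To compare $\mathbb M_j$ with $\mathbb M_{j-1}$, condition on all the harmonics except $G_j$. Under both laws:

- Outside $B_{r_j}$, the responses do not involve $G_j$. There $V$ contains only harmonics of higher index, and $\xi\sim\varphi_\tau$.
- Inside $B_{r_j}$, the harmonic $G_j$ enters only through the additive term $A_jG_j(X_i)$. There the laws of the $\xi_i$ depend only on $\theta,G_1,\dots,G_{j-1}$.

The two laws differ only in the distribution of $\xi_i$ on the $j$th shell. By (A.10) and Lemma 3(b), ${\rm TV}(\mathbb M_j,\mathbb M_{j-1})\le Cne^{-d^2/16}$. Since $\log n=o(d)$, summing over $j$ gives ${\rm TV}(\mathbb M_{J+1},\mathbb M_0)\to0$.

After averaging over the design, the mixture laws of the sample for $\theta=0$ and $\theta=3\varepsilon$ are at distance $o(1)$. Suppose that an estimator had accuracy $\varepsilon$ with probability $3/4$ throughout $\mathcal P_d(0)$. Then each of the disjoint events $\{|\tilde Q-q(0)-\theta|\le\varepsilon\}$ would have probability at least $\frac34P(\mathcal G)$ under its own mixture. The distance would be at least $1/2-o(1)$, a contradiction.

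Therefore $\log n^*\ge TJ/(J+2)$ for large $d$. Since $J$ is arbitrary, the first assertion of (b) follows. The second follows from (a) and Theorem 2 with $\beta=0$, which we prove next. ∎

### A.2 Proof of Theorem 2

One layer suffices. The assumptions imply $\ell_\beta\asymp\ell$. Fix $\eta\in(0,1)$, and put

$$
S=(1-\eta)\sqrt{d\ell_\beta\Lambda/2},\qquad k=\lceil2S/\Lambda\rceil,\qquad r^d=e^{-S},
$$

$$
b=(3d\varepsilon)^{1/(\beta+1)},\qquad A=d\,b\,r^{-k}.
$$

Then $\log(d^2b)=-\ell_\beta+O(1)$ and $\log r^{-k}\sim(1-\eta)^2\ell_\beta$. Hence $dA\to0$.

Let $G$ be a random harmonic of degree $k$. For $\theta\in\{0,3\varepsilon\}$, generate

$$
Y=q(X)+AG(X)+\xi,
$$

where $\xi\sim f_{\theta,b}$ is independent of $X$ and $G$. Since $\theta\le b^{\beta+1}/d$, Lemma 3(a) applies for large $d$. We have $g=\theta+AG$, and the error density is $f_{\theta,b}(\cdot+\theta)$. Its derivatives of orders $0,\dots,\beta$ differ uniformly from those of $\varphi_\tau$ by $O(1/d)$. By Lemma 2(b), the law belongs to $\mathcal P_d^{\beta,\delta}$ with probability tending to one.

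Let $n\le e^{(1-\eta)S}$. With probability tending to one, no design point lies in $B_r$, so that $a_i:=A|X_i|^k\ge db$ for all $i$. By Lemma 2(c), also with probability tending to one, the conditional covariance of $(AG(X_i))_i$ is at least $\frac12\operatorname{diag}(a_i^2)$. Because $f_{0,b}=\varphi_\tau$, Lemma 3(b) shows that the two mixtures are at distance $o(1)$.

The testing argument at the end of Appendix A.1 gives $\log n^*\ge(1-\eta)S$ for large $d$. Let $\eta$ decrease to zero. ∎

### A.3 Proof of Theorem 3 and Remark 2

Under (3),

$$
\lambda_j=\{1-(j+1)^{-2}\}^{2K(j+1)^2}\in[e^{-4K},e^{-2K}].
$$

Choose $K$ so that $C_1e^{-2K}\le1/2$. We have $D_{k_j}\le k_j^d$ and $r_j\ge h/2$. For large $n$, also $n_j\ge n/\{2j(j+1)\}$ for all $j\le J$. With constants that may now depend on $d$, Lemma 1(b) bounds the MSE by

$$
2^{1-J}+\frac C{nh^d}\sum_{j\ge1}2^{-j}(j+1)^{2d+2}+CL^2h^4\le C\Big(\frac1{nh^d}+L^2h^4\Big).
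$$

Substituting the value of $h$ gives the upper bound.

For the lower bound, take independent errors with density $\varphi_\tau$. Compare $g=0$ with

$$
g_h(x)=\frac{Lh^2}3\Big(1-\frac{|x|^2}{h^2}\Big)_+^3.
$$

With $t=|x|^2/h^2\le1$, we have $\Delta g_h=L\{-2d(1-t)^2+8t(1-t)\}$, so (A2) holds. The Kullback–Leibler divergence between the two sample laws is at most $nL^2h^{d+4}/18\le1/18$. The two-point bound (Tsybakov 2009, chap. 2) gives a minimax MSE of at least $cL^2h^4$. Comparing $g=0$ with the constant $g=n^{-1/2}$ gives $c/n$. Together these prove Theorem 3.

For Remark 2, use $g_h$ with $h^2=9\varepsilon/L$, so that $g_h(0)=3\varepsilon$. The two samples can be coupled to agree unless a design point falls in $B_h$. Their distance is thus at most $nh^d$. Accuracy $\varepsilon$ with probability $3/4$ requires it to be at least $1/2$. ∎

### A.4 Proof of Theorem 4

In this proof the constants depend only on $\tau$. Let $\mathcal W=[-h,h]^d\cap B_1$, and let $N$ be the number of design points in $\mathcal W$. Write $\mathbb E_{\mathcal W}$ and $\|\cdot\|_{\mathcal W}$ for the expectation and the $L^2$ norm under the uniform law on $\mathcal W$.

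*The window must contain many points.* Given the design, shift equivariance expresses $\hat b$ as the average of the $N$ normal errors plus a function of their deviations from that average. These two terms are independent, so $P(|\hat b|\le\varepsilon\mid X_1,\dots,X_n)\le\varepsilon\sqrt N$. With $N_0=1/(16\varepsilon^2)$, the hypothesis therefore implies

$$
P(|\hat b|\le\varepsilon,\ N\ge N_0)\ge1/2. \tag{A.11}
$$

Since $\mathcal W\subset B_{h\sqrt d}$, it follows that

$$
n(h\sqrt d)^d\ge\mathbb EN\ge N_0/2. \tag{A.12}
$$

*Linear functions on the window.* Let $l$ be a linear function with maximum $M>0$ on $\mathcal W$. By the Brunn–Minkowski theorem, its density $p$ is even and $p^{1/(d-1)}$ is concave on $[-M,M]$. Therefore $p\le p(0)\le d/(2M)$, and

$$
P_{\mathcal W}\{|l|\le M/(4d)\}\le1/4. \tag{A.13}
$$

In particular, every affine $v$ satisfies $\sup_{\mathcal W}|v|\le6d\|v\|_{\mathcal W}$. Applying (A.13) to $x_1$ and $x_2$ also gives

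$$
\mathbb E_{\mathcal W}g^2\ge\tfrac12\{\min(h,1)/(4d)\}^4.
$$

*The population fit is biased.* Since $g(-x)=g(x)$, the population linear quantile fit on $\mathcal W$ is the constant $b^*$ that solves $\mathbb E_{\mathcal W}\Phi(z+b^*-g)=\tau$. Note that $|b^*|\le1/2$. The distribution of $g$ on $\mathcal W$ is symmetric, and

$$
\tfrac12\{\Phi(z+t)+\Phi(z-t)\}-\tau=-\varphi(z)\int_0^{|t|}e^{-s^2/2}\sinh(zs)\,ds.
$$

Because $z\ne0$ and $|g|\le1/2$, we obtain

$$
|b^*|\ge|\mathbb E_{\mathcal W}\Phi(z-g)-\tau|\ge c\,\mathbb E_{\mathcal W}g^2\ge c\{\min(h,1)/d\}^4. \tag{A.14}
$$

*The estimator is close to the population fit.* Condition on a value $N\ge N_0$. Suppose that $v$ is affine and $\|v-b^*\|_{\mathcal W}=t\le1/(6d)$. Then $|v-b^*|\le1$ on $\mathcal W$, so the expected check loss of $v$ exceeds that of $b^*$ by at least $ct^2$.

Symmetrization and contraction bound the expected maximal deviation of the empirical loss difference over $\{\|v-b^*\|_{\mathcal W}\le t\}$ by $4t\sqrt{(d+1)/N}$. Take $t=C\sqrt{d/N}$ with $C$ large. This choice satisfies $t\le1/(6d)$ when $\varepsilon\le cd^{-7}$ with $c$ small. By Markov's inequality and convexity, with conditional probability at least $3/4$, every empirical minimizer lies within $t$ of $b^*$. The window is symmetric, so on this event $|\hat b-b^*|\le t\le C\sqrt d\,\varepsilon$.

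By (A.11), for some $N\ge N_0$ this event intersects $\{|\hat b|\le\varepsilon\}$. Hence $|b^*|\le C\sqrt d\,\varepsilon$. Comparing with (A.14) forces $h<1$ and $(h\sqrt d)^4\le Cd^7\varepsilon$. Substituting in (A.12) completes the proof. ∎
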